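# How Balanced Can One Allocation Be? Bounds on Approximate Majorization for (1-∞) Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each job has a fixed size and may run only on a given subset of the machines. Goel and Meyerson showed that some allocation is always globally 2-balanced, and is therefore a simultaneous 2-approximation for all non-decreasing symmetric convex costs. Their example in the opposite direction gives the factor 20/19. We study how far the factor 2 can be lowered when running time is not an issue.

We first show that no factor below 3/2 is possible, even if only the $\ell_p$ norms are considered, each job has at most two machines, and the resulting graph is a tree. We then show that 3/2 is not the answer in general: a more elaborate construction rules out every factor below 1.5001. Finally, we prove that the min-max fair allocation is always globally 7/4-balanced, and that allocations of optimum makespan cannot guarantee a factor below 5/3. The best possible factor thus lies between 1.5001 and 1.75. The lower bounds need no complexity assumption. The upper bound is existential and does not give a polynomial time algorithm.

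**Keywords:** fairness, majorization, load balancing, restricted assignment, all-norm approximation, lower bounds

## 1 Introduction

**Simultaneous load balancing:** Consider allocating jobs to $m$ machines in the (1-∞), or restricted assignment, model. Each job has a positive size and a set of allowed machines. An allocation $A$ places every job on one allowed machine and produces a load vector $L(A)$. Let $S_k(A)$ be the sum of its $k$ largest loads, and let $S_k^*$ be the minimum of $S_k$ over all allocations.

**Definition 1** *An allocation $A$ is globally $\beta$-balanced if $S_k(A)\le\beta S_k^*$ for all $1\le k\le m$.*

Goel and Meyerson [5, Theorem 2.3] showed that this is equivalent to having $C(L(A)/\beta)\le C(L(B))$ for every allocation $B$ and every non-decreasing symmetric convex $C$ with $C(0)=0$. In particular, such an $A$ is a $\beta$-approximation for every $\ell_p$ norm. We will usually drop the word "globally".

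Let $\alpha^*$ be the smallest $\beta$ achievable on a given instance, and let $\bar\alpha$ be the supremum of $\alpha^*$ over all instances. This constant is the price of choosing an allocation before knowing the cost function. Section 3.4.2 and appendix C of [5] give $20/19\le\bar\alpha\le2$.

**Balance and fairness:** An allocation is *min-max fair* if its load vector, sorted in decreasing order, is lexicographically smallest. For identical jobs such an allocation is 1-balanced (see [1, 8]). It is natural to ask how balanced it remains when the sizes differ.

**Our results:** We prove that $1.5001\le\bar\alpha\le7/4$.

1. **Trees:** For every $\beta<3/2$ there is an instance on which no allocation is a $\beta$-approximation for all $\ell_p$ norms (section 3). Each job has at most two machines, and the jobs with two machines form a tree.

2. **Beyond 3/2:** For every $\beta<1.5001$ there is an instance with no $\beta$-balanced allocation (section 4). This instance has jobs with more than two machines, and we prove the bound for the sums $S_k$ rather than for $\ell_p$ norms. The margin is small and has not been optimized. Its purpose is to exclude 3/2 as the answer.

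3. **Existence:** Every min-max fair allocation is 7/4-balanced (section 5). Thus one can have the exact optimum makespan together with a simultaneous 7/4-approximation. In this statement, 7/4 cannot be replaced by anything below 5/3.

**Related Work:** Azar, Epstein, Richter, and Woeginger [2] also obtained the factor 2, for all $\ell_p$ norms. Both their algorithm and that of [5] run in polynomial time. We know of no published improvement on $\bar\alpha\le2$, and the earlier lower bound examples known to us give factors close to 1. Chakrabarty and Swamy [3] approximate $\alpha^*$ within a constant on unrelated machines. Gupta, Moondra, and Singh [6] study the existence of simultaneous approximations for several other problems.

Lenstra, Shmoys, and Tardos [9] proved that approximating the makespan below 3/2 is NP-hard in our model. Hardness results of this kind say nothing about $\bar\alpha$, since they do not preclude the existence of a good allocation.

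We borrow three ideas. Long paths of jobs with alternating sizes appear in the integrality gap examples of Ebenlendr, Krčál, and Sgall [4]. Discounting large jobs in a weight argument is familiar from the analyses of the configuration LP by Svensson [10] and by Jansen and Rohwedder [7]. Expressing $S_k$ through the load in excess of a threshold is standard; see [3].

## 2 Forced Moves

In our constructions, each job has one allowed machine called its *home*. Its other allowed machines are its *targets*, and the job is *aimed* at them. A job without targets is *pinned*. A job is *fired* if it is placed on a target. The *home allocation* fires nothing.

A fired job may force other jobs to fire. The following form of Kraft's inequality says that a branching cascade of such moves must be stopped either early or in many places.

**Lemma 2.1** *Some nodes of a finite rooted tree are active, and some are marked. Suppose the root is active, and every active unmarked node has at least two active children. If $o_d$ nodes of depth $d$ are marked, then $\sum_d o_d2^{-d}\ge1$.*

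**Proof:** Give each marked node of depth $d$ weight $2^{-d}$. By induction from the leaves, the subtree of an active node of depth $d$ has weight at least $2^{-d}$. ■

We will also use the following observation. If all loads in an allocation are at most 2, and all but $e$ of them are at most $\theta$, then
$$S_k^*\le k\theta+2e. \tag{1}$$

## 3 A Lower Bound of 3/2 on Trees

We build a cascade whose job sizes shrink slowly. Stopping it early is bad for the makespan. Stopping it later overloads many machines, which is bad for a suitable $\ell_p$ norm.

**Theorem 3.1** *For every $\beta<3/2$ there is an instance on which every allocation exceeds $\beta$ times the optimum in some $\ell_p$ norm, $1\le p\le\infty$. Each job has at most two machines, and the jobs with two machines are the edges of a tree.*

**Proof:** Fix a large integer $r$. Let $D=r^3$ and $s_d=2^{-(d/D)^r}$, so that $s_0=1$ and $s_D=1/2$. Take a complete binary tree of depth $D$, and create the following for each node $v$ of depth $d$.

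- A machine $M_v$ is home to two jobs of size $s_d/2$. If $v$ has children $w_1,w_2$, these are aimed at $M'_{w_1}$ and $M'_{w_2}$ respectively. At a leaf they are pinned.
- If $v$ is not the root, a machine $M'_v$ is home to a job of size $s_d$ aimed at $M_v$. At the root, a job of size 1 is pinned to $M_v$ instead.

Firing every unpinned job gives makespan 1. In the home allocation, the root machine has load 2, and for each $d\ge1$ there are $2^{d+1}$ machines of load $s_d$.

Consider any allocation $A$. Call $v$ active if it is the root or the job aimed at $M'_v$ is fired. Mark $v$ if one of its machines has load at least $\frac32s_d$. If $v$ is active and unmarked, its job of size $s_d$ must be on $M_v$, and so both jobs of size $s_d/2$ must be fired. Lemma 2.1 therefore gives a depth $d$ with at least $2^d/(D+1)$ machines of load at least $\frac32s_d$. Let $y=d/D$.

If $(r-1)y^r<1$, then $A$ has makespan at least $\frac32\cdot2^{-1/(r-1)}$.

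Otherwise let $p=D/(ry^{r-1})\ge r^2$. The concave function $z\mapsto z-p(z/D)^r$ has its maximum at $z=d$. Hence $W=2^ds_d^p$ is the largest of the numbers $2^zs_z^p$. Also $W=2^{p(r-1)y^r}\ge2^p$. The sum of the $p$-th powers of the loads is thus at most $(2D+1)W$ in the home allocation, and at least $(3/2)^pW/(D+1)$ in $A$. The ratio of the norms is at least
$$\tfrac32\big((D+1)(2D+1)\big)^{-1/r^2}.$$

Both bounds tend to 3/2 as $r$ grows. ■

## 4 Going Beyond 3/2

**Theorem 4.1** *For every $\beta<1.5001$ there is an instance with no globally $\beta$-balanced allocation.*

The cascade above depends on one job forcing out two jobs of half its size. This fails once loads above 3/2 are tolerated. We restore the branching by forcing a balanced allocation to put extra load on certain machines. It is then compared with many reference allocations, each of which avoids a different part of that load.

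Throughout this section and appendix A,
$$\delta=10^{-4},\qquad \alpha=\tfrac32+\delta,\qquad u=\alpha-1.$$
Define $\theta_0>\dots>\theta_n$ by $\theta_n=1$, $\theta_{n-1}=1+8\delta$, and $\theta_{j-1}=(1+\delta)\theta_j$ for $1\le j<n$. Here $n$ is the smallest number for which $\theta_0\ge1.17$. Note that $\alpha\theta_0<2$.

### 4.1 Chains

A *chain with threshold $T$* is a sequence of machines $H_1,R_1,\dots,H_\ell,R_\ell$. The $H_h$ are *hosts* and have scales $a_1\le\dots\le a_\ell<T$. The $R_h$ are *relays*. The *chain jobs* are:

- an *entry job* of size $a_1$, aimed at $H_1$;
- for each $h$, a job of size $T-a_h$ with home $H_h$, aimed at $R_h$;
- for each $h<\ell$, a job of size $a_{h+1}$ with home $R_h$, aimed at $H_{h+1}$.

A host is *loaded* if the chain job aimed at it is placed on it. If $H_1$ is loaded and no machine of the chain has load $T$ or more, then by induction every chain job is fired and every host is loaded.

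For $1\le j\le n$, a *$j$-chain* has threshold $\alpha\theta_{j-1}$, and its hosts are *$j$-hosts*. The home of its entry job is a separate machine, the *anchor*, which also has a pinned job of size $\alpha\theta_{j-1}-a_1$. A $j$-chain is *broken* if its anchor or another of its machines has load at least $\alpha\theta_{j-1}$. All hosts of an unbroken $j$-chain are loaded.

For $0\le i\le n$, the chains are in *state $i$* if the chain jobs of the $j$-chains are all at home for $j\le i$ and all fired for $j>i$.

### 4.2 A branching gadget

A *gadget of scale $s$* is a collection of machines and jobs. Some of its machines are designated as $j$-hosts of scale $s$, and their loads include the chain jobs. It has two *inputs* of size $s$, with homes outside and targets inside. It also has several disjoint pairs of *outputs*, with homes inside and targets outside.

**Lemma 4.2** *For all $0<s\le1$ and $0.9\le\rho\le1$, there is a gadget of scale $s$, with outputs of size $\rho s$, that has the following properties. Its numbers of machines and jobs are bounded by an absolute constant.*

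*(a) In the home allocation, its loads are at most $s$.*

*(b) If both inputs are fired, all its $j$-hosts are loaded for every $j$, and all its loads are below $\alpha s$, then at least two output pairs have both jobs fired.*

*(c) If the chains are in state $i$, then its inputs and its own jobs can be placed so that all inputs and outputs are fired and its loads are at most $\theta_i$.*

The proof is deferred to appendix A.

### 4.3 The instance

**Proof of theorem 4.1:** Fix $0<\epsilon\le0.1$. We build a tree of gadgets in which depth $d$ has scale $s_d$, with $s_0=1$. Each output pair of a node is the input pair of one child. The homes of the two inputs of the root are two *source* machines, each with a pinned job of size 1. At the last depth $D$, a node consists only of two machines. Each has a pinned job of size $s_D$ and is the target of one input.

Consider the machines of depth less than $d$, the relays immediately preceding their $j$-hosts, and the sources. There is an absolute constant $Q\ge2$ such that these number at most $Q^{d+1}$. Choose $0=d_0<d_1<\cdots$ with
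$$(3/2)^{d_r}\ge 32\,Q^{d_{r-1}+1}/\epsilon. \tag{2}$$
Set $s_d=(1-\epsilon)^r$ for $d_r\le d<d_{r+1}$, and let $D$ be the first depth with $s_D\le1/2$. All scales are at least $0.45$.

Take $N=K^n$ copies of this tree, where $K$ is a large integer. For each $j$, divide the copies into $K^{j-1}$ equal groups. Run one $j$-chain through all the $j$-hosts of each group, in order of non-decreasing scale. (The root gadget built in appendix A has $j$-hosts for every $j$, so no chain is empty.)

*Reference allocations.* Let $A_i$ put the chains in state $i$ and use lemma 4.2(c) in every gadget. The sources and leaves have load at most 1. So do the relays of the $j$-chains and the anchors of the fired chains, since (a) implies that $\alpha\theta_{j-1}-s\le s$ at every $j$-host of scale $s$. Hence all loads of $A_i$ are at most $\theta_i$, except on the anchors of $j$-chains with $j\le i$. There are at most $2K^{i-1}$ such anchors, and each has load below 2.

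Now let $A$ be any allocation.

*Case 1: for some $j$, the number $k$ of broken $j$-chains is at least $K^{j-1}/(2n)$.* These chains are disjoint, so $S_k(A)\ge k\alpha\theta_{j-1}$. Applying (1) to $A_{j-1}$ gives
$$S_k^*\le k\theta_{j-1}+4K^{j-2}\le k(\theta_{j-1}+8n/K).$$

*Case 2: otherwise.* At least $N/2$ trees meet no broken chain. In each of them, call a node active if it is the root or both its inputs are fired. Mark a node of depth $d$ if one of its machines has load at least $\alpha s_d$, counting the sources as part of the root.

Active leaves are marked, and an unmarked root has both inputs fired. By lemma 4.2(b), lemma 2.1 applies to each of these trees. Since $\sum_{d\le D}(3/4)^d<4$, there is a depth $d$ at which the total number $k$ of marked nodes satisfies
$$k\ge(N/8)(3/2)^d.$$
For this $k$ we have $S_k(A)\ge k\alpha s_d$.

If $d<d_1$, then $s_d=1$, and $A_n$ shows that $S_k^*\le k+4N/K\le k(1+32/K)$.

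Suppose instead that $d_r\le d<d_{r+1}$ with $r\ge1$. In the home allocation all loads are at most 2. Including the anchors, at most $2NQ^{d_{r-1}+1}$ machines have load above $(1-\epsilon)^{r-1}$. By (1) and (2),
$$S_k^*\le k(1-\epsilon)^{r-1}+4NQ^{d_{r-1}+1}\le k\Big(\frac{s_d}{1-\epsilon}+\epsilon\Big).$$

In every case $S_k(A)/S_k^*\ge\alpha-O(\epsilon+n/K)$. This exceeds $\beta$ when $\epsilon$ is small and $K$ is large. ■

## 5 Min-Max Fair Allocations

### 5.1 An existential upper bound

Write $z^+=\max(z,0)$. The following lemma is proved in appendix B.

**Lemma 5.1** *If $A$ is min-max fair, $B$ is any allocation, and $\theta>0$, then*
$$\sum_i\big(L_i(A)-\tfrac74\theta\big)^+\le\tfrac74\sum_i\big(L_i(B)-\theta\big)^+.$$

**Theorem 5.2** *Every min-max fair allocation on (1-∞) machines is globally 7/4-balanced.*

**Proof:** Let $B$ attain $S_k^*$, and let $\theta$ be its $k$-th largest load. If $\theta=0$, then $S_k^*$ is the total size of the jobs and there is nothing to prove. Otherwise,
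$$S_k(A)\le\tfrac74k\theta+\sum_i\big(L_i(A)-\tfrac74\theta\big)^+\le\tfrac74\Big(k\theta+\sum_i(L_i(B)-\theta)^+\Big)=\tfrac74S_k^*.\qquad■$$

### 5.2 The cost of insisting on optimum makespan

**Theorem 5.3** *For every $\beta<5/3$ there is an instance on which no allocation of optimum makespan is globally $\beta$-balanced.*

**Proof:** We use three kinds of machine.

| Kind | Jobs aimed at it | Jobs with their home on it |
|---|---|---|
| I | $1,\ 1/6$ | two of size $1/2$ |
| II | $1,\ 1/2$ | six of size $1/6$ |
| III | $1/2,\ 1/6$ | one of size $1$ |

In each kind, the two incoming jobs and any one home job total 5/3.

A *round* receives three jobs of size 1 and two of size 1/6. Two machines of kind I produce four halves. One half and the remaining unit job go to a machine of kind II, which produces six sixths. The other three halves and three of these sixths go to three machines of kind III. This supplies the inputs of the next round and leaves one spare sixth.

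Take $4k$ rounds. Aim the spare sixths, four at a time, at $k$ machines with pinned load $1-\epsilon$, where $0<\epsilon<1/6$. Aim the five remaining jobs of the last round at separate empty machines. Give each of the five initial inputs its own home, with a pinned job that brings the home load to 5/3.

Firing every unpinned job gives makespan $5/3-\epsilon$. Any allocation of makespan below 5/3 must fire all these jobs, and so has $S_k\ge k(5/3-\epsilon)$. The home allocation gives $S_k^*\le k+10$ by (1). Now take $\epsilon$ small and $k$ large. ■

The exact value of $\bar\alpha$ remains open. By theorem 5.3, an upper bound below 5/3 would have to give up the optimum makespan.

## References

[1] N. Alon, Y. Azar, G. Woeginger, and T. Yadid. Approximation schemes for scheduling. *ACM-SIAM Symposium on Discrete Algorithms*, 1997.

[2] Y. Azar, L. Epstein, Y. Richter, and G. Woeginger. All-norm approximation algorithms. *Journal of Algorithms*, 52:120–133, 2004.

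[3] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *ACM Symposium on Theory of Computing*, 2019.

[4] T. Ebenlendr, M. Krčál, and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. *Algorithmica*, 68:62–80, 2014.

[5] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. Technical Report CMU-CS-02-203, 2002.

[6] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

[7] K. Jansen and L. Rohwedder. On the configuration-LP of the restricted assignment problem. *ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[8] J. Kleinberg, Y. Rabani, and É. Tardos. Fairness in routing and load balancing. *IEEE Symposium on Foundations of Computer Science*, 1999.

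[9] J. K. Lenstra, D. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[10] O. Svensson. Santa Claus schedules jobs on unrelated machines. *SIAM Journal on Computing*, 41:1318–1341, 2012.

## A Proof of lemma 4.2

Measure all sizes in units of $s$, and let $x_i=\theta_i/s\ge1$. The load limits in (a), (b), and (c) become $1$, $\alpha$, and $x_i$. A $j$-host is home to a chain job of size $b_j=\alpha x_{j-1}-1$.

Call $i$ *ready* if $i<n$, or if $i=n$ and $x_n\ge1+30\delta$. Every ready $i$ has $x_i\ge1+8\delta$. The *main part* of the gadget serves the ready states. If $n$ is not ready, we add two *starters* to serve state $n$.

**Components.** A *local chain* is a chain inside the gadget, with threshold $\alpha$ and all scales 1. Its hosts are *local hosts*, and each is home to a chain job of size $u$. When proving (b), we assume that all loads are below $\alpha$. We then have the following facts.

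- On any loaded host, the jobs other than chain jobs total less than $u$.
- A *collector* is a machine that is home to a single job of size 1. This job fires if the machine receives at least $u$.
- An *output machine* is home to a single output of size $\rho$. The output fires if the machine receives at least $0.61$.
- An *OR gate* takes two jobs of size 1. Each is aimed at its own machine, which is home to a job of size $u$, and these two jobs are aimed at one collector. If either of the original jobs fires, so does the collector's job. If everything fires, all loads are at most $2u$.

**Parameters.** Let $J$ be the set of ready $j$ with $x_j<1.17$. Note that $0\notin J$. For $j\in J$, put $\gamma_j=\theta_{j-1}/\theta_j$ and
$$f_j=b_j+u-x_j=(\alpha\gamma_j-1)x_j-(1-u).$$
We claim that
$$2\delta\le f_j<0.09,\qquad b_j<0.76,\qquad 1+f_j\le x_j. \tag{3}$$
The first two statements follow from $1\le x_j<1.17$ and $1\le\gamma_j\le1.0008$. The last is equivalent to $(2-\alpha\gamma_j)x_j\ge u$. For $j<n$ the left side is at least $0.49974\cdot1.0008$, and for $j=n$ it is at least $0.49869\cdot1.003$. Both exceed $0.5001$.

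**Emitters.** An emitter takes one incoming job of size 1. It has one *option* for each $j\in J$ and one further option $*$. The incoming job is aimed at the *entry machines* of all the options.

*Option $j$.* The entry machine has a pinned job $f_j$ and is home to two jobs of size $u-f_j$. One of these is called the *piece*. The other is aimed at a new $j$-host, which is home to two jobs of size $f_j$. Each of those is aimed at its own local host, which is home to a job of size $u-f_j$. The last two jobs are aimed at a collector.

*Option $*$.* Let $t=(1-u)/3$. The entry machine has a pinned job $0.17$, and is home to a piece of size $u-0.17$ and three jobs of size $t$. Each of the three is aimed at its own local host, which is home to a job of size $u-t$. The last three jobs are aimed at a collector.

Combine the jobs of these collectors by a binary tree of OR gates. The final job, of size 1, is the *successor* of the emitter. By (3), all home loads are at most 1.

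Suppose that the emitter's hosts are loaded and the incoming job is on one of its entry machines. We claim that a piece and the successor both fire.

In option $j$, both jobs of size $u-f_j$ must leave the entry machine. The one that reaches the $j$-host forces out both jobs of size $f_j$, and each of those forces out a job of size $u-f_j$. The collector receives $2(u-f_j)\ge u$.

In option $*$, the piece must leave. Since $1.17+2t>\alpha$, at least two jobs of size $t$ must also leave. The collector then receives at least $2(u-t)\ge u$. This proves the claim.

**The main part.** Connect six emitters in series, so that the successor of each is the incoming job of the next. Run one local chain through all their local hosts. For $h=1,2,3$, aim all pieces of emitters $2h-1$ and $2h$ at the $h$-th output machine. Aim the last successor at a fourth output machine, and group the four outputs into two pairs.

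The main part is driven by two jobs of size 1: the entry job $e_1$ of its local chain, and the incoming job $e_2$ of its first emitter. Every piece has size between $0.33$ and $1/2$. Hence, if the $j$-hosts are loaded and both $e_1$ and $e_2$ are placed in the main part, all four outputs fire.

We next verify (c) in the main part for a ready state $i$. Fire the local chain. In every emitter, use option $*$ if $x_i\ge1.17$, and option $i$ otherwise. Fire the following jobs:

- the unpinned home jobs of the chosen entry machine;
- the two jobs of size $f_j$ on each $j$-host with $j\ge i$;
- all home jobs of local hosts, collectors, OR gates, and output machines.

Leave the other jobs of the main part at home. The resulting loads are as follows.

| Machine | Load at most |
|---|---|
| chosen entry machine | $1+f_i$, or $1.17$ for option $*$ |
| other entry machines, local relays, output machines | $1$ |
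| $j$-host with $j\ne i$ | $1$ |
| $i$-host | $b_i+u-f_i=x_i$ |
| local host of option $j$ | $1$ if $j<i$, and $1+f_j\le x_j\le x_i$ if $j\ge i$ |
| local host of option $*$ | $1+t<1.17$ if $*$ is chosen, and $1$ otherwise |
| collectors and OR gates | $3(u-t)=1+4\delta$ |

All of these are at most $x_i$.

**Starters.** Suppose that $n$ is not ready. Then $b_n<\alpha(1+8\delta)(1+30\delta)-1<\frac12+59\delta$. Let $\kappa=\frac12-59\delta$, so that $b_n+\kappa\le1$ and $u-\kappa=60\delta$.

A *grid* consists of:

- four $n$-hosts $V_a$, for $1\le a\le4$, each home to a job of size $\kappa$;
- 240 local hosts $Y_{b,c}$, for $1\le b\le4$ and $1\le c\le60$, each home to a job of size $1-u$;
- 960 *grains* $(a,b,c)$ of size $2\delta$, where grain $(a,b,c)$ has the two targets $V_a$ and $Y_{b,c}$.

Call the jobs in the first two items *signals*. They form 61 quadruples: one on $V_1,\dots,V_4$, and one on $Y_{1,c},\dots,Y_{4,c}$ for each $c$. The signals of a quadruple are aimed, two each, at two new output machines, whose outputs form a pair. If the whole quadruple fires, so does this pair.

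A *splitter* is an $n$-host that is home to the grains of two new grids. These grains total $0.384<\kappa$. A *starter* consists of an entry machine that is home to two jobs of size $\kappa$, each aimed at its own splitter. All home loads are at most 1.

Suppose that the starter's hosts are loaded and a job of size 1 arrives at its entry machine. Then some splitter receives a job of size $\kappa$, and can retain fewer than 30 grains. We claim that a whole quadruple fires in each of its two grids.

If this fails in a grid, choose a host $V_a$ whose signal stays home, and for each $c$ choose a host $Y_{b(c),c}$ whose signal stays home. Then $V_a$ holds fewer than 30 grains. Each $Y_{b(c),c}$ holds none, since $(1-u)+2\delta=u$. The 60 grains $(a,b(c),c)$ therefore cannot all be placed, a contradiction. So the starter fires at least two output pairs.

**Assembly.** If $n$ is ready, the gadget is just the main part, with inputs $e_1$ and $e_2$. Properties (a), (b), and (c) have already been verified.

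Otherwise, add two starters, and run a second local chain through all their local hosts. Make its last relay the home of $e_1$. The inputs of the gadget are now $e_2$ and the entry job of this second chain. Give $e_1$ the entry machine of one starter as an additional target, and give $e_2$ that of the other. Property (a) still holds.

For (b), the second chain loads all local hosts of the starters and forces $e_1$ to fire. If either $e_1$ or $e_2$ goes to its starter, that starter fires two pairs. Otherwise both go to the main part, which fires two pairs.

For (c), fire the second chain, all signals, and all outputs. The relays of that chain and the output machines of the starters have load at most 1. There are two cases.

- *State $i<n$.* Send $e_1$ and $e_2$ to the main part, and treat it as above. Leave the jobs of the starters' entry machines at home, and send every grain to its host $Y_{b,c}$. The splitters and the hosts $V_a$ have load 1. Each $Y_{b,c}$ receives four grains and has load $1+8\delta\le x_i$.

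- *State $n$.* Leave the main part at home, apart from its outputs. Send $e_1$ and $e_2$ to the starters, fire both jobs of each starter's entry machine, and send every grain to its host $V_a$. The entry machines and the hosts $Y_{b,c}$ have load 1. Each splitter has load $b_n+\kappa\le1$, and each $V_a$ has load $b_n+480\delta<1$.

Since $n$ is an absolute constant, the gadget has bounded size. ■

## B Proof of lemma 5.1

Scale so that $\theta=1$, and let $p_j$ be the size of job $j$. Consider the allocations that have the same multiset of loads above 7/4 as $A$. Among them, let $A'$ agree with $B$ on as many jobs as possible. It suffices to prove the inequality for $A'$.

Call $j$ *displaced* if $A'(j)\ne B(j)$, and let $h_j$ be the load of machine $B(j)$ under $A'$. Every displaced job satisfies
$$h_j+p_j\ge\max\{\tfrac74,\ L_{A'(j)}(A')\}. \tag{4}$$
To see this, suppose otherwise and move $j$ to $B(j)$. If its old machine had load above 7/4, the result is lexicographically smaller than $A$. If not, no load above 7/4 changes, and the agreement with $B$ increases. Both are contradictions.

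**Weights.** For a displaced job, let $q_j=\min(p_j,1)$. Call the job *discounted* if $h_j<3/2$, and *big* if $p_j>3/4$. Define
$$v_j=\begin{cases}\frac78\min(q_j,\frac34,h_j)&\text{if $j$ is discounted,}\\ q_j&\text{otherwise,}\end{cases}\qquad w_j=v_j+\tfrac74(p_j-1)^+.$$
By (4) we have $h_j\ge\frac34-(p_j-1)^+$, and therefore
$$w_j\ge\tfrac78\big(\min(p_j,\tfrac34)+(p_j-1)^+\big). \tag{5}$$

The *loss* $p_j-w_j$ obeys the following bounds.

1. It is at most 0 if $j$ is not discounted.
2. By (5), it is at most $p_j/8$ if $j$ is not big, and at most $p_j/8+7/32$ in general.
3. It is always at most $7/16$. For $p_j\le7/4$ use bound 2, and otherwise use $w_j\ge\frac74(p_j-1)$.
4. It is at most $11/32$ if $j$ is big and $h_j\ge3/4$, since then $v_j\ge21/32$.

**One machine.** Fix a machine, and let $L$ be its load under $A'$. Let $I$ and $O$ be the sets of displaced jobs placed on it by $A'$ and by $B$ respectively. Let $f$ be the total size of the jobs that both allocations place there. We write $p(I)$, $q(O)$, and so on for sums. Thus $L=f+p(I)$. Put $Z=f+q(O)$. We will show that
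$$w(I)+\tfrac74(Z-1)^+\ge v(O)+(L-\tfrac74)^+. \tag{6}$$

The load of the machine under $B$ is $f+p(O)$, and
$$(f+p(O)-1)^+=(Z-1)^++\sum_{j\in O}(p_j-1)^+.$$
So (6) says that $w(I)-w(O)+\frac74(f+p(O)-1)^+\ge(L-\frac74)^+$. When we sum over the machines, the weights cancel and the lemma follows.

**Case $L\ge3/2$.** It suffices to show that the total loss on $I$ is at most $\min(L,\frac74)-1$. Indeed, this gives $w(I)+Z-1\ge q(O)+(L-\frac74)^+$, and $q(O)\ge v(O)$. Note that by (4), a discounted $j\in I$ has $L-p_j\le h_j<3/2$.

Suppose $I$ contains two big jobs. Then no other job of $I$ is discounted, and each of the two has $h_j>3/4$. The total loss is at most $11/16$, which suffices if $L\ge7/4$. If $L<7/4$, we use $w(I)\ge21/16$, which makes the loss less than $L-1$.

Suppose $I$ contains at most one big job. If every discounted job in $I$ is big, the loss is at most $7/16$. Otherwise $L<\frac32+\frac34$, and the loss is at most $L/8+7/32\le1/2$. Both bounds suffice.

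**Case $L<3/2$.** Now $I$ contains at most one big job. By (5), $w(I)\ge\frac78G$, where
$$G=\max\{\min(p(I),\tfrac34),\ p(I)-\tfrac14\}.$$
Every job in $O$ is discounted and has $h_j=L$. So it suffices to prove
$$G+2(Z-1)^+\ge\sum_{j\in O}\min(q_j,\tfrac34,L). \tag{7}$$
This is clear if $O$ is empty.

Suppose $O=\{j\}$. If $p_j\le1$, then (4) gives $p(I)\ge\frac34-(Z-1)$, so the left side of (7) is at least $3/4$. If $p_j>1$, then $Z-1=f$, so the left side is at least $\min(L,\frac34)$.

Finally, suppose $|O|\ge2$. We show that the left side of (7) is at least $q(O)$.

- If $q(O)\ge2$, then $2(Z-1)\ge q(O)$.
- If $L\ge5/4$, then $G+Z-1\ge L-\frac54+q(O)\ge q(O)$.
- Otherwise, (4) gives $q_j\ge\min(1,\frac74-L)$ for each $j\in O$. Since $q(O)<2$, it follows that $q(O)\ge\frac72-2L\ge\frac94-L$. Hence $G+2(Z-1)\ge L-\frac94+2q(O)\ge q(O)$.

This proves (7), and with it the lemma. ■
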